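\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsfonts}

\newcommand{\ve}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\phiF}{\phi_{_F}}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{dfn}{Definition}[section]
\newtheorem{prop}{Proposition}[section]

\begin{document}
\title{\bf Optimal Bregman quantization: existence by affine minorants and uniqueness by sliding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short proofs of the existence and uniqueness theorems of Boutoille and Pag\`es for optimal quantization with respect to a Bregman divergence. Existence is obtained for all $r\ge 2$ at once, with no condition on the generating function $F$ at the boundary of its domain or at infinity. Uniqueness in one dimension, for a strongly unimodal distribution and a $\log$-concave $F''$, follows from the sign of a single integrand. The original statement also allows a $\log$-convex $F''$. We show that this alternative is false, unless $\log F''$ is affine.
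\end{abstract}

\section{Introduction}
Clustering summarizes a data set by a few \emph{codewords}, chosen to minimize an average loss. Optimal quantization does the same for a probability distribution $P$; the standard reference, when the loss is a power of a norm, is~\cite{GL}. Since the work of Banerjee et al.~\cite{BMDG} on exponential families, another common choice of loss is the Bregman divergence
\[
\phiF(\xi,x)=F(\xi)-F(x)-\langle\nabla F(x)\,|\,\xi-x\rangle
\]
of a strictly convex function $F$ on an open convex set $U\subset\R^d$. Boutoille and Pag\`es~\cite{BP} state two main results in this setting, and we treat both.

The first is the existence of optimal quantizers for the loss $\phiF^{r/2}$, $r\ge2$ (\cite[Theorems~5.1 and~7.1]{BP}; see also~\cite{Fis} and, for trimmed quantizers,~\cite{BFL}). The proof in~\cite{BP} compactifies $U$ and then rules out codewords on the boundary. It requires a condition at infinity when $d\ge2$ and, when $r>2$, a positive definite Hessian together with conditions on $\partial U$. We minimize instead over \emph{all affine minorants} of $F$. Compactness is then immediate, and one directional derivative shows that optimal minorants are tangent to $F$. None of these extra conditions is needed. For $r=2$, the idea of describing quantizers by supporting hyperplanes goes back to Bock~\cite{Bock} and to the study of optimal partitions by P\"otzelberger and Strasser~\cite{PS}. Once existence is known, we derive the properties of optimal quantizers along the usual lines of~\cite{GL,BP}.

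The second result, \cite[Theorem~8.1]{BP}, extends Trushkin's theorem~\cite{Tru} (see also~\cite{Kie,MN}): when $d=1$ and $P$ has a $\log$-concave density, the stationary quantizer is unique if $F''$ is $\log$-concave. Its proof combines the Hessian of the distortion, a Gershgorin lemma, the Mountain Pass Lemma and a truncation of $P$. The closest earlier work is by Lyu, Suen and Zhang~\cite{LSZ}, on information design. They observed that cell boundaries are means with respect to the weight $F''$, an observation that we use. They proved uniqueness on a compact interval \cite[Proposition~1]{LSZ}, relying on an inequality of~\cite{MN,Sza}: shifting an interval by $\delta>0$ increases its mean under a $\log$-concave weight by at most $\delta$. Our proof is a discrete maximum principle. Its only tool, Lemma~\ref{lem:slide}, is a rigid form of that inequality, proved here in a few lines by a classical single-crossing argument. We never differentiate the stationarity equations, we use no fixed point or critical point theorem, and unbounded supports need no approximation.

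Theorem~8.1 of~\cite{BP} also asserts uniqueness when $F''$ is $\log$-convex. \emph{We do not prove that assertion, because it is false.} In fact it fails for every $F$ with $\log$-convex $F''$ that is not already covered by the $\log$-concave case.

Section~\ref{sec:defs} fixes the notation and records three elementary facts. Existence is proved in Section~\ref{sec:exist} and uniqueness in Section~\ref{sec:unique}. Section~\ref{sec:convex}, on which these proofs do not depend, contains the counterexamples.

\section{Definitions and background on Bregman quantization}\label{sec:defs}

\subsection{Distortion functions and Bregman--Voronoi partitions}
Throughout, $U\subset\R^d$ is nonempty, open and convex, and $F:U\to\R$ is ${\cal C}^1$ and strictly convex. Thus $\phiF$ is continuous and nonnegative, and vanishes only on the diagonal. We fix $r\ge2$ and set $p=r/2\ge1$, with the convention $0^0=1$. The distribution $P$ satisfies $P(U)=1$ and
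\begin{equation}\label{eq:mom}
\int_U\big(|\xi|\vee|F(\xi)|\big)^p\,P(\dd\xi)<+\infty .
\end{equation}
Supports, interiors and boundaries are taken in $U$.

\begin{dfn}
$(a)$ The {\em $(r,\phiF)$-distortion} at level $n\ge1$ is
\[
G_{r,n}(x)=\int_U\min_{1\le i\le n}\phiF(\xi,x_i)^p\,P(\dd\xi),\qquad x=(x_1,\dots,x_n)\in U^n .
\]
We set $m_n=\inf_{U^n}G_{r,n}$. An {\em optimal quantizer} is an $x\in U^n$ with $G_{r,n}(x)=m_n$.

\smallskip\noindent
$(b)$ A {\em Bregman--Voronoi partition} of $x\in U^n$ is a Borel partition $(C_i)_{1\le i\le n}$ of $U$ such that $\phiF(\cdot,x_i)=\min_j\phiF(\cdot,x_j)$ on $C_i$. If a codeword is repeated, only one of its cells is allowed to be nonempty.
\end{dfn}

\subsection{Properties of affine minorants}
Let $\A$ be the convex set of affine functions $\ell:\R^d\to\R$ such that $\ell\le F$ on $U$. It contains the \emph{tangents} $T_x=F(x)+\langle\nabla F(x)\,|\,\cdot-x\rangle$, $x\in U$, and
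\[
\phiF(\cdot,x)=F-T_x .
\]
By~\eqref{eq:mom}, $F-\ell\in L^p(P)$ for every $\ell\in\A$.

\medskip\noindent
{\bf P1.} {\em If $\ell\in\A$ and $\ell(x)=F(x)$ for some $x\in U$, then $\ell=T_x$.} Indeed $F-\ell$ is minimal at $x$, so its gradient vanishes there.

\medskip\noindent
{\bf P2.} {\em A nonzero affine function $\lambda$ with $\lambda\le0$ on $U$ satisfies $\lambda<0$ on $U$}, since $U$ is open. Consequently {\em the mean $x$ of a probability measure on $U$ with a first moment lies in $U$}: otherwise, separating $x$ from $U$ would give such a $\lambda$ with $\lambda(x)\ge0$, whereas integration gives $\lambda(x)<0$.

\medskip\noindent
{\bf P3.} {\em For every sequence $(\ell^k)$ in $\A$ there is $\ell\in\A$ such that, along a subsequence, $\limsup_k\ell^k\le\ell$ on $U$.} Fix a norm on the finite-dimensional space of affine functions. If $(\ell^k)$ has a convergent subsequence, take its limit for $\ell$. Otherwise $\|\ell^k\|\to+\infty$ and, along a subsequence, $\ell^k/\|\ell^k\|\to\lambda\ne0$. From $\ell^k\le F$ we get $\lambda\le0$ on $U$, hence $\lambda<0$ on $U$ by {\bf P2}. So $\ell^k\to-\infty$ pointwise on $U$, and any $\ell\in\A$ will do.

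\section{Optimal $(r,\phiF)$-quantization ($r\ge2$)}\label{sec:exist}

\subsection{Level $n=1$: a best minorant is a tangent}

\begin{prop}\label{prop:one}
Let $C\subset U$ be a Borel set with $P(C)>0$, and assume that $\ell$ minimizes $\int_C(F-\ell)^p\,\dd P$ over $\A$. Then $\ell=T_x$ for a (unique) $x\in U$, and
\begin{equation}\label{eq:centroid}
\int_C(\xi-x)\,\phiF(\xi,x)^{p-1}P(\dd\xi)=0 .
\end{equation}
\end{prop}

\noindent{\em Proof.} If $F=\ell$ $P$-a.e.\ on $C$, then $\ell=T_x$ for some $x\in C$ by {\bf P1}, and $\xi=x$ for $P$-a.e.\ $\xi\in C$, so~\eqref{eq:centroid} holds.

Otherwise the measure $Q=\mathbf 1_C(F-\ell)^{p-1}P$ is nonzero. It is finite and has a first moment, by H\"older's inequality. Its barycenter $x$ lies in $U$ by {\bf P2}. For $t\in[0,1]$ we have $\ell+t(T_x-\ell)\in\A$, so minimality gives
\[
0\le\frac{\dd}{\dd t}\Big|_{t=0^+}\int_C\big(F-\ell-t(T_x-\ell)\big)^p\dd P
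=-p\int(T_x-\ell)\,\dd Q=-p\,Q(U)\big(F(x)-\ell(x)\big).
\]
Here the derivative of the integrand is dominated by $p\max(F-\ell,F-T_x)^p$, and the last equality holds because $T_x-\ell$ is affine. Hence $\ell(x)=F(x)$, and $\ell=T_x$ by {\bf P1}. Equation~\eqref{eq:centroid} now says that $x$ is the barycenter of $Q$.\hfill$\Box$

\subsection{Existence and properties of optimal quantizers at every level}

\begin{thm}[Existence]\label{thm:exist}
Let $r\ge2$ and assume~\eqref{eq:mom}.

\smallskip\noindent
$(a)$ For every $n\ge1$ there is an optimal quantizer $x\in U^n$. If the support of $P$ has at least $n$ points, every optimal $x$ has pairwise distinct components and its cells satisfy $P(\mathring C_i)>0$, $i=1,\dots,n$.

\smallskip\noindent
$(b)$ Every Bregman--Voronoi partition of an optimal $x$ satisfies $P\big(\bigcup_i\partial C_i\big)=0$ and the {\em master equation}
\begin{equation}\label{eq:master}
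\int_{C_i}(\xi-x_i)\,\phiF(\xi,x_i)^{\frac r2-1}P(\dd\xi)=0,\qquad i=1,\dots,n.
\end{equation}

\noindent
$(c)$ One has $m_{n+1}<m_n$ whenever $m_n>0$, and $m_n\to0$ as $n\to+\infty$.
\end{thm}

\noindent{\bf Remark.} This contains Theorems~5.1 and~7.1 of~\cite{BP}. It also covers, for instance, the additive SoftPlus function $F(x)=\sum_{j=1}^d\log(1+e^{x_j})$ on $\R^d$, $d\ge2$, which does not satisfy their condition $\liminf_{|x|\to\infty}\phiF(\xi,x)=\sup_x\phiF(\xi,x)$.

\medskip\noindent
{\em Proof.} {\sc Step~1} ({\em Existence}). Consider on $\A^n$ the function
\[
H(\ell_1,\dots,\ell_n)=\int_U\min_i\,(F-\ell_i)^p\,\dd P,\quad\mbox{ so that }\quad G_{r,n}(x)=H(T_{x_1},\dots,T_{x_n}).
\]
Apply {\bf P3} to each component of a minimizing sequence. By Fatou's lemma, $H$ attains its minimum at some $(\ell_1,\dots,\ell_n)$. Let $(C_i)$ be any Borel partition of $U$ with $\ell_i=\max_j\ell_j$ on $C_i$. For all $\ell'_1,\dots,\ell'_n\in\A$,
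\[
\sum_i\int_{C_i}(F-\ell_i)^p\,\dd P=\min H\le H(\ell'_1,\dots,\ell'_n)\le\sum_i\int_{C_i}(F-\ell'_i)^p\,\dd P .
\]
So each $\ell_i$ minimizes $\int_{C_i}(F-\ell)^p\dd P$ over $\A$. If $P(C_i)>0$, it is a tangent by Proposition~\ref{prop:one}. If $P(C_i)=0$, it can be replaced by any tangent without increasing $H$. Hence $m_n=\min H$, and $m_n$ is attained.

For any optimal $x$, the tangents $T_{x_i}$ therefore minimize $H$, and the same argument yields~\eqref{eq:master} for \emph{every} Bregman--Voronoi partition of $x$.

\smallskip\noindent
{\sc Step~2} ({\em Claim $(c)$}). Let $x$ be optimal at level $n$, with $m_n>0$. The support of $P$ contains a point $y\notin\{x_1,\dots,x_n\}$. Near $y$ we have $\phiF(\cdot,y)<\min_i\phiF(\cdot,x_i)$, so $m_{n+1}\le G_{r,n+1}(x,y)<m_n$. If $(y_k)$ is dense in $U$, then $m_n\le G_{r,n}(y_1,\dots,y_n)\to0$ by dominated convergence.

\smallskip\noindent
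{\sc Step~3} ({\em The cells}). Let $x$ be optimal; we may assume $n\ge2$. If the support has fewer than $n$ points, then $m_n=0$ and $P$ is carried by the codewords. Each of them is interior to a cell, so the boundaries are negligible.

Otherwise $m_{n-1}>0$, because it is attained, and so $m_n<m_{n-1}$. The open set
\[
O_i=\{\xi\in U: T_{x_i}(\xi)>T_{x_j}(\xi)\mbox{ for all }j\neq i\}\subset \mathring C_i
\]
then has positive mass, or else $x_i$ could be deleted at no cost. In particular the $x_i$ are pairwise distinct, which completes $(a)$.

A boundary point of a cell lies in none of the sets $O_k$, hence in one of the sets $B=\{\xi\in U:T_{x_i}(\xi)=T_{x_j}(\xi)=\max_kT_{x_k}(\xi)\}$, $i\ne j$. Both $O_i$ and $O_i\cup B$ occur as the $i$th cell of a Bregman--Voronoi partition of $x$. Subtracting the two master equations gives
\[
\int_B(\xi-x_i)\,\phiF(\xi,x_i)^{p-1}P(\dd\xi)=0 .
\]
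The affine function $T_{x_i}-T_{x_j}$ vanishes on $B$ and equals $\phiF(x_i,x_j)>0$ at $x_i$. Applying its linear part to the last identity, we get $\int_B\phiF(\xi,x_i)^{p-1}P(\dd\xi)=0$. Since $x_i\notin B$, this forces $P(B)=0$.\hfill$\Box$

\section{Dimension $d=1$: uniqueness for $\log$-concave distributions ($r=2$)}\label{sec:unique}

From now on $d=1$ and $r=2$. The distribution $P$ is \emph{strongly unimodal}: it has a density $h$ which is positive and $\log$-concave on an interval $(a,b)\subset U$, $-\infty\le a<b\le+\infty$, and zero elsewhere. Such a distribution has a first moment. Set
\[
{\cal S}_n(a,b)=\{x\in\R^n: a<x_1<\dots<x_n<b\},\qquad
M_f(u,v)=\frac{\int_u^v\xi f(\xi)\,\dd\xi}{\int_u^vf(\xi)\,\dd\xi}\in(u,v),
\]
the mean $M_f(u,v)$ being defined when $f>0$ and $(1+|\xi|)f(\xi)$ is integrable on $(u,v)$. Solutions of~\eqref{eq:master} are called \emph{stationary quantizers}.

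\subsection{Main result}

\begin{thm}[Uniqueness]\label{thm:unique}
Assume that $P$ is strongly unimodal and that $F''$ exists and is positive and $\log$-concave on $(a,b)$. Then, for every $n\ge1$, ${\cal S}_n(a,b)$ contains at most one stationary quantizer. Under~\eqref{eq:mom}, there is exactly one optimal quantizer, up to the order of its components.
\end{thm}

\noindent{\bf Examples.} The theorem applies to $x^2$, $e^{\gamma x}$, $\log(1+e^{\gamma x})$ and $\log\cosh(\gamma x)$ on $\R$ ($\gamma\neq0$), and to $x^\gamma$ on $(0,+\infty)$ for $\gamma\ge2$.

\subsection{The toolbox: a sliding lemma}
A positive $\log$-concave function $f$ on an open interval is continuous, and $f(\xi+\delta)/f(\xi)$ is non-increasing in $\xi$ for every $\delta>0$. We agree that $\pm\infty$ is unchanged by adding a real number.

\begin{lem}[Sliding]\label{lem:slide}
Let $f$ be positive and $\log$-concave on $(a,b)$, let $(u,v)$ and $(u',v')$ be subintervals on which $M_f$ is defined, and let $\delta>0$. Assume that
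\[
u'\le u+\delta,\qquad v'\le v+\delta,\qquad M_f(u',v')=M_f(u,v)+\delta .
\]
Then $u'=u+\delta$, $v'=v+\delta$, and $f(\cdot+\delta)/f$ is constant on $(u,v)$.
\end{lem}

\noindent{\em Proof.} Let $z=M_f(u,v)$. The intervals $I=(u,v)$ and $J=(u'-\delta,v'-\delta)$ both contain $z$, and the functions
\[
g(\xi)=\frac{f(\xi)}{f(z)}\,\mathbf 1_I(\xi),\qquad \tilde g(\xi)=\frac{f(\xi+\delta)}{f(z+\delta)}\,\mathbf 1_J(\xi)
\]
both have barycenter $z$. On $I\cap J$, the ratio $\tilde g/g$ is non-increasing and equals $1$ at $z$. By assumption, $I\setminus J$ lies to the right of $z$ and $J\setminus I$ to its left. Hence
\[
(\xi-z)\big(g(\xi)-\tilde g(\xi)\big)\ge0\quad\mbox{ for all }\xi\in\R .
\]
The integral of this function is $0$, so $g=\tilde g$ a.e. Thus $I=J$ and, by continuity, $g=\tilde g$ on $I$.\hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:unique}}
{\sc Step~1} ({\em A chain of means}, as in~\cite{LSZ}). For $u<v$ in $(a,b)$,
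\[
\phiF(\xi,v)-\phiF(\xi,u)=\int_u^v(s-\xi)F''(s)\,\dd s
\]
has the sign of $M_{F''}(u,v)-\xi$. Given $x\in{\cal S}_n(a,b)$, define $z_0<z_1<\dots<z_{2n}$ by
\[
z_0=a,\qquad z_{2i-1}=x_i\ \ (1\le i\le n),\qquad z_{2i}=M_{F''}(x_i,x_{i+1})\ \ (1\le i<n),\qquad z_{2n}=b .
\]
Then $C_i\cap(a,b)$ is an interval with endpoints $z_{2i-2}$ and $z_{2i}$. So $x$ is stationary if and only if
\begin{equation}\label{eq:chain}
z_k=M_{f_k}(z_{k-1},z_{k+1}),\qquad 0<k<2n,
\end{equation}
where $f_k=h$ for odd $k$ and $f_k=F''$ for even $k$.

\smallskip\noindent
{\sc Step~2} ({\em Maximum principle}). Let $z$ and $z'$ be the chains of two distinct stationary quantizers. Exchanging them if necessary, we have
\[
\delta:=\max_{0<k<2n}(z'_k-z_k)>0 .
\]
The inequality $z'_k\le z_k+\delta$ holds for $0\le k\le 2n$. By~\eqref{eq:chain} and Lemma~\ref{lem:slide}, equality at an index $0<k<2n$ implies equality at $k-1$ and $k+1$. Hence equality holds at every index. In particular $a=a+\delta$ and $b=b+\delta$, so $(a,b)=\R$.

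The lemma also shows that the continuous function $h(\cdot+\delta)/h$ is constant on each interval $(z_{2i-2},z_{2i})$, hence on $\R$. The constant is $1$, because $h$ and $h(\cdot+\delta)$ have the same integral. Thus $h$ is a periodic probability density on $\R$, which is absurd.

\smallskip\noindent
{\sc Step~3} ({\em Optimal quantizers}). By Theorem~\ref{thm:exist}, optimal quantizers exist, are stationary and have distinct components. Each component is the mean of $P$ on a cell of positive mass, so it lies in $(a,b)$. Step~2 concludes the proof.\hfill$\Box$

\section{More on the $\log$-convex case}\label{sec:convex}

Theorem~8.1 of~\cite{BP} also claims the conclusions of Theorem~\ref{thm:unique} when $F$ and $F''$ are positive and $\log$-convex. Its proof uses the bound $\psi\le1$ for $\psi=\partial_uM_{F''}+\partial_vM_{F''}$. Formula~\eqref{eq:psi} below shows that $\log$-convexity reverses this bound.

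\begin{prop}[Non-uniqueness]\label{prop:counter}
$(a)$ Let $F=\cosh$, so that $F=F''$ is positive and strictly $\log$-convex, and let $P$ be uniform on $[-8,8]$. Then ${\cal S}_2(-8,8)$ contains at least two optimal quantizers.

\smallskip\noindent
$(b)$ Assume that $F''$ is positive and $\log$-convex on $U$ and that $\log F''$ is not affine. Then some strongly unimodal $P$, with compact support $[a,b]\subset U$, has at least three stationary quantizers in ${\cal S}_2(a,b)$.
\end{prop}

\noindent{\bf Examples.} Claim $(b)$ applies to the Kullback--Leibler, Itakura--Saito and logistic divergences, for which $F''(x)$ equals $1/x$, $1/x^2$ and $1/(x(1-x))$ respectively, and to $F(x)=x^\gamma$, $1<\gamma<2$.

\medskip\noindent
{\em Proof.} $(a)$ The distortion is invariant under $(x_1,x_2)\mapsto(-x_2,-x_1)$. A unique optimal quantizer would thus be symmetric, with cell boundary $0$. By~\eqref{eq:master} it would be $(-4,4)$, whose distortion is $\int F\dd P-\cosh4$. But sending $(-8,4)$ and $(4,8)$ to their midpoints shows that
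\[
G_{2,2}(-2,6)\le\int F\,\dd P-\tfrac34\cosh2-\tfrac14\cosh6 .
\]
This is smaller, since $\cosh 4<28$ and $\cosh6>200$.

\smallskip\noindent
$(b)$ For a positive continuous weight $f$, direct differentiation gives
\begin{equation}\label{eq:dM}
\partial_uM_f(u,v)=\frac{f(u)\,(M_f(u,v)-u)}{\int_u^vf}>0,\qquad
\partial_vM_f(u,v)=\frac{f(v)\,(v-M_f(u,v))}{\int_u^vf}>0 .
\end{equation}

\noindent{\sc Step~1} ({\em An interval on which $\psi>1$}). Set $w=F''$ and $V=\log w$, with right derivative $V'$. Choose $[a,b]\subset U$ on which $V$ is not affine. For some small $\kappa>0$, the function $V(\xi)-\kappa\xi^2$ falls strictly below its chord over $[a,b]$ somewhere. Let $c\in(a,b)$ maximize the gap. Then, for some $\mu\in\R$,
\[
V(\xi)\ge V(c)+\mu(\xi-c)+\kappa(\xi-c)^2,\qquad\xi\in[a,b].
\]
By convexity, $V'(\xi)-V'(\eta)\ge\kappa(\xi-\eta)$ whenever $a<\eta<c<\xi<b$.

For small $\ve>0$, let $u=c-\ve$, $v=c+\ve$, $t=M_w(u,v)$ and $W=\int_u^vw$. By~\eqref{eq:dM} and an integration by parts,
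\begin{align}
\nonumber\psi(u,v)&=1+\frac1W\int_u^v(\xi-t)V'(\xi)w(\xi)\,\dd\xi\\
\label{eq:psi}&=1+\frac1{W^2}\iint_{u<\eta<\xi<v}(\xi-\eta)\big(V'(\xi)-V'(\eta)\big)w(\xi)w(\eta)\,\dd\xi\,\dd\eta .
\end{align}
The last integrand is nonnegative. As $w$ is continuous, the region $\eta<c<\xi$ contributes at least $(\frac7{24}+o(1))\kappa\ve^2$ to $\psi(u,v)$. Hence $\psi(u,v)\ge1+\kappa\ve^2/4$ for small $\ve$. Note also that $t-u\sim\ve$ and $v-t\sim\ve$ as $\ve\to0$.

\smallskip\noindent
{\sc Step~2} ({\em A two-sided exponential density}). For $\alpha,\beta>0$, let $h$ be the $\log$-concave density proportional to $e^{-\alpha(t-\xi)^+-\beta(\xi-t)^+}$ on $(a,b)$. With $L=t-a$,
\[
t-M_h(a,t)=\frac1\alpha\Big(1-\frac{\alpha L}{e^{\alpha L}-1}\Big).
\]
This quantity decreases from $L/2$ to $0$ as $\alpha$ runs over $(0,+\infty)$. For small $\ve$ we can therefore choose $\alpha$ so that $M_h(a,t)=u$. As $\ve\to0$ we have $L\to c-a>0$, hence $\alpha\to+\infty$ and then $\alpha\sim1/\ve$. By~\eqref{eq:dM},
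\[
\partial_vM_h(a,t)\ge\alpha(t-u)=1-\frac{\alpha L}{e^{\alpha L}-1}=1-o(\ve^2).
\]
In the same way we choose $\beta$ so that $M_h(t,b)=v$, and get $\partial_uM_h(t,b)\ge1-o(\ve^2)$.

The ${\cal C}^1$ map $\Lambda(s)=M_w\big(M_h(a,s),M_h(s,b)\big)$ on $(a,b)$ then satisfies $\Lambda(t)=t$ and
\[
\Lambda'(t)\ge\big(1+\kappa\ve^2/4\big)\big(1-o(\ve^2)\big)>1
\]
for small $\ve$. Since $\Lambda(a+)>a$ and $\Lambda(b-)<b$, it has another fixed point on each side of $t$. By~\eqref{eq:chain}, whose derivation did not use $\log$-concavity, each fixed point $s$ gives a stationary quantizer $\big(M_h(a,s),M_h(s,b)\big)$ with cell boundary $s$. These three quantizers are distinct.\hfill$\Box$

\end{document}
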